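# How Far Weakly-Sticky Datalog± Extends: A Trichotomy for Lift-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sticky, weakly-sticky (*WS*) and joint-weakly-sticky (*JWS*) classes of Datalog± are defined by following individual variables from position to position. We determine how far conditions of this kind can be relaxed, for rules with one head atom. All three classes are closed under *lifts*, which copy and regroup positions, omit variables, and pass extra arguments through ∃-free rules. We show that there is a largest lift-closed class with decidable conjunctive query answering (QA), the class of *link-acyclic* (*LA*) rule sets. It properly contains *WS* and *JWS*, it can be recognized in polynomial time, and its QA problem is polynomial in data. One of its programs cannot be expressed with any finite-position selection function. Conversely, every rule set outside *LA* has a lift for which QA is undecidable, already for a fixed propositional query. The data complexity of every lift-closed class is in AC⁰, PTIME-complete, or r.e.-complete, and we characterize the three cases. Conditions that inspect whole atoms, such as guardedness, are outside this classification.

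## 1 Introduction

In ontology-based data access, a query is posed to a database together with rules that describe its missing information. For existential rules, conjunctive query answering (QA) is undecidable [3]. The Datalog± classes restore decidability through syntactic restrictions.

One line of restrictions looks at how values travel between *positions*, the argument places of predicates. Weak acyclicity [7] and joint acyclicity [9] limit the invention of null values. Stickiness [5] requires that a value used in a join is never dropped afterwards. Weak stickiness (*WS*) [5] waives this requirement at positions of finite rank.

Milani and Bertossi [11, 4] turned the last idea into a general scheme. A *selection function* picks positions that hold finitely many values, and stickiness is demanded only elsewhere. A finer selection than finite rank gives their *joint-weakly-sticky* (*JWS*) class. Selecting all finite positions gives the semantic class *GSCh*, where the scheme ends. However, some harmless programs lie beyond it.

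**Example 1.** Let $\mathcal P_0$ have the database $\{n(a)\}$ and the rules

$$\begin{aligned}
\sigma_1&: n(X)\to\exists Z\, s(X,Z), & \sigma_3&: n(X),n(Y)\to\exists V\, c(X,Y,V),\\
\sigma_2&: s(X,Y)\to n(Y), & \sigma_4&: c(X,Y,U),c(X,Y',U')\to \mathit{row}(U,U').
\end{aligned}$$

The program builds an infinite path, invents a cell for each pair of path elements, and relates the cells of each row. Rule $\sigma_4$ joins on infinitely many nulls and drops them, so $\mathcal P_0$ is not in *GSCh*. Yet no rule can use this join to walk along the path, because the first argument of an $s$-atom never reaches it. ■

This raises the question of where position-by-position analysis ends. To make the question precise, we isolate an invariance shared by all the syntactic classes above: they are closed under *lifts*. A lift may use many copies of each position and group them into new predicates. Each of its variables must behave like a variable of the original rules, or else pass a value along unchanged. For rules with one head atom, our results are the following.

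**(A)** We introduce the lift-closed class of *link-acyclic* (*LA*) rule sets, which contains *WS* and *JWS*. We give a bottom-up QA algorithm for it that is polynomial in data. The rules of $\mathcal P_0$ are in *LA*, and no *GSCh* program has the same query answers as $\mathcal P_0$, even with auxiliary predicates.

**(B)** We prove a matching lower bound: *every* rule set outside *LA* has a lift with undecidable QA. Thus no rule set can be added to *LA* by a lift-closed decidability criterion.

Together with a second boundary, given by the *quasi-sticky* (*QS*) rule sets, this classifies all lift-closed classes $\mathcal K$.

| Lift-closed class | Data complexity of QA | Examples |
|---|---|---|
| $\mathcal K\subseteq QS$ | in AC⁰ | sticky, *QS* |
| $\mathcal K\subseteq LA$ and $\mathcal K\not\subseteq QS$ | PTIME-complete | weakly-acyclic, *WS*, *JWS*, *LA* |
| $\mathcal K\not\subseteq LA$ | r.e.-complete | all rule sets |

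Several ingredients of (A) have precedents. Following the nulls of each ∃-variable separately comes from joint acyclicity [9] and shy programs [10]. Bounding the number of sticking values by the size of the query comes from [5, 11]. Keeping few representative nulls is the idea behind the chase with resumption [10, 11]. Closest in spirit to *LA* are the triangularly-guarded rules [1], which combine null tracking and marking on unfolded rules. We claim no containment between that class and *LA*. Position-based acyclicity conditions are treated uniformly in [2], and a general method for enlarging decidable classes is given in [8]. These works provide sufficient conditions for decidability. We know of no earlier converse such as (B).

Section 2 fixes notation. Sections 3 and 4 introduce lifts and the new classes. Section 5 presents the algorithm, and Section 6 the lower bounds and the trichotomy. All proofs are in Appendix A.

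## 2 Preliminaries

A *rule* has the form $A_1,\dots,A_n\to\exists\bar Z\,A$, with one head atom. Constants and nullary predicates are allowed. A *program* $\mathcal P=(\Sigma,D)$ consists of a finite rule set and a finite database, which may contain facts for any predicate. Different rules have different variables, although our examples reuse names.

QA asks whether a Boolean conjunctive query (BCQ) $\mathcal Q$ holds in all models of $\mathcal P$, written $\mathcal P\models\mathcal Q$. Queries with free variables reduce to this case by trying each tuple of constants. The *chase* applies each pair of a rule and a body match once, in a fair order, inventing fresh nulls for the ∃-variables. Its result is a model of $\mathcal P$ that satisfies exactly the entailed BCQs [5, 7].

For a variable $X$, let $B(X)$ and $H(X)$ be the multisets of positions at which it occurs in the body and in the head. Multiplicities are ignored in set expressions. We call $X$ a *join variable* if $|B(X)|\ge2$, and a *frontier variable* if it occurs in both body and head.

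We recall the classes as presented in [11].

**Marking.** A ∀-variable $X$ is *marked* if $H(X)=\emptyset$ or, inductively, if $H(X)$ meets $B(Y)$ for a marked $Y$. A rule set is *sticky* if no join variable is marked.

**Rank.** For each frontier variable $X$, the *dependency graph* has edges from every position in $B(X)$ to every position in $H(X)$. It also has *special* edges from $B(X)$ to $H(Z)$, for each ∃-variable $Z$ of the same rule. A position has *finite rank* if the walks ending there have boundedly many special edges. A rule set is *weakly-acyclic* (*WA*) if all positions have finite rank. It is *WS* if every marked join variable has a body position of finite rank.

**Targets.** For an ∃-variable $Z$, let $T(Z)$ be the least set that contains $H(Z)$, and contains $H(X)$ whenever it contains $B(X)$ for a ∀-variable $X$. The *existential dependency graph* (EDG) has an edge $Z\to Z'$ if $B(X)\subseteq T(Z)$ for a ∀-variable $X$ in the rule of $Z'$. A rule set is *jointly acyclic* (*JA*) if its EDG is acyclic. A position is *finite-existential* if it lies in no $T(Z)$ with $Z$ on a cycle. A rule set is *JWS* if every marked join variable has a finite-existential body position.

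To ensure that finite-existential positions are actually finite, one must also exclude the targets of variables reachable from a cycle, such as $c[3]$ in Example 1. Our results hold under either reading.

Finally, a position is *finite* for a program if it holds finitely many values in the chase. A program is in *GSCh* if every chase step satisfies the following condition. The value of a join variable with no finite body position occurs in the atom produced, and in every atom derived from that atom, directly or indirectly.

## 3 Lifts and Program Classes

None of the three syntactic constructions above asks which positions belong to the same predicate. Nor does an ∃-free rule affect them by carrying a value from a position back to that position. The following definition captures these two facts.

**Definition 1.** A rule set $\Sigma'$ is a *lift* of $\Sigma$ if its positions can be labelled, by a map $\lambda$, with positions of $\Sigma$ so that the following holds. For each $\sigma'\in\Sigma'$ there is a $\sigma\in\Sigma$ such that every variable $X'$ of $\sigma'$ is designated as one of two kinds.

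1. A *copy* of a variable $X$ of $\sigma$: $\lambda B(X')=B(X)$ and $\lambda H(X')=H(X)$ as multisets. Each $X$ has at most one copy in $\sigma'$.
2. An *idle* variable: it occurs exactly once in the body and at least once in the head, and all its positions have the same label.

Idle variables are allowed only if $\sigma'$ has no ∃-variables. A class is *lift-closed* if it contains all lifts of its members. ■

Thus every join, every dropped variable and every null invention in a lift already occurs in $\Sigma$, at the corresponding positions.

**Example 2.** Let $\Sigma$ consist of
$$r(X,Y)\to\exists Z\,r(Y,Z),\qquad r(X,Y),r(Y,U)\to p(X,U).$$
Keep the first rule, label the positions of $r$ by themselves, and label both positions of a new predicate $t$ by $r[2]$. Replacing the second rule by
$$r(X,Y)\to t(Y,Y),\qquad t(X,Y),r(Y,U)\to t(X,U)$$
gives a lift. In the first new rule, $X$ copies the dropped variable of the existential rule. In the second, $Y$ copies the join variable. The remaining variables are idle. A lift-closed class that accepts $\Sigma$ must therefore accept the transitive closure of an infinite path. ■

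**Proposition 1.** *The sticky, WA, JA, WS and JWS classes are lift-closed.* ■

The proof applies to the syntactic class of any selection function $\mathcal S$ that respects lifts, meaning that $\lambda(\pi')\in\mathcal S(\Sigma)$ implies $\pi'\in\mathcal S(\Sigma')$. Guardedness is not lift-closed, since idle variables can form Cartesian products.

## 4 Link-Acyclic Programs

We first describe how a value can be invented, used, and then disappear completely. Let $W$ be a set of ∀-variables, and let $\mathit{pos}(W)$ be the set of all their body and head positions. We use two dual closures.

- $T_W(Z)$ is the least set that contains $H(Z)$, and contains $H(X)$ whenever it contains $B(X)$ with $X\in W$.
- $E_W$ is the least set that contains $B(X)$ whenever it contains $H(X)$ with $X\in W$.

The first closure runs forward from the invention of a null. The second runs backward from the variables that are dropped.

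**Definition 2.** A set $W$ is *vanishing* if $E_W=\mathit{pos}(W)$. It is a *course* of the ∃-variable $Z$ if $T_W(Z)=E_W=\mathit{pos}(W)$.

The *link graph* has the ∃-variables as nodes. It has an edge $Z\to Z'$ if some course $W$ of $Z$ contains variables $X_0,\dots,X_\ell$, with $\ell\ge1$, such that:

1. $X_0$ belongs to the rule of $Z'$;
2. $H(X_{j-1})$ meets $B(X_j)$ for $1\le j\le\ell$;
3. $X_\ell$ is a join variable.

We say that $W$ *witnesses* the edge. A rule set is *link-acyclic* (*LA*) if its link graph has no cycle, where loops count as cycles. It is *quasi-sticky* (*QS*) if no vanishing set contains a join variable. ■

An edge describes the following situation. A null of $Z$ appears next to a newly invented null of $Z'$. That occurrence later reaches a join, and the older null can still disappear. In this way the rules can follow the link between two nulls without leaving a trace in the query.

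**Example 3.** (ex. 1 and 2 cont.) In $\mathcal P_0$ no edge enters $Z$, because a value in $s[1]$ is dropped without a join. There is no loop at $V$, because $n[1]\notin T(V)$. So the rules are *LA*, and the only edge is $Z\to V$. They remain *LA* if we put the join inside a recursion by adding
$$\mathit{row}(U,U')\to\exists V'\,t(U,U',V'),\qquad t(U,U',Y)\to n(Y).$$
Indeed, no edge enters $V'$, and the two preceding observations still hold.

The set $\Sigma$ of Example 2 is not *LA*. The two variables named $Y$ form a course of $Z$ that witnesses a loop. ■

**Proposition 2.** *The classes QS and LA are lift-closed and can be recognized in polynomial time. Every sticky set is QS, and every QS, WS or JWS set is LA.* ■

The gain over *JWS* cannot be obtained by rewriting programs or by improving the selection function.

**Proposition 3.** *No program in GSCh, even with additional predicates and facts, entails exactly the same BCQs as $\mathcal P_0$ over the predicates $s,c,\mathit{row}$ and the constant $a$.* ■

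## 5 A Bottom-Up Query Answering Algorithm

An *LA* program may join and drop infinitely many nulls, so we cannot treat all of them as constants. Instead, we name a null by just those of its ancestors that are needed for joins.

An *abstract term* is a constant, the symbol $\star$ for a forgotten value, or an expression $f_Z(\bar s)$. Here $\bar s$ has one abstract term for each frontier variable in the rule of $Z$. The *depth* of a term is its nesting depth of function symbols. Thus constants and $\star$ have depth 0, and $f_Z()$ has depth 1. A match of a rule body or query into a set of abstract atoms is *proper* if it sends no repeated variable to $\star$.

> **Algorithm LAQA**
>
> **Inputs:** A program $(\Sigma,D)$ with $k$ ∃-variables, and a BCQ $\mathcal Q$ with $m$ variables.
>
> **Step 1:** Set $J:=D$ and $h:=(m+1)k$.
>
> **Step 2:** Take an atom of $J$, replace one argument by $\star$, and add the result to $J$.
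>
> **Step 3:** Take a rule with frontier $\bar X$ and a proper match $\eta$ of its body into $J$. Obtain $\bar s$ from $\eta(\bar X)$ by replacing any chosen entries by $\star$. Instantiate the head by $\bar X\mapsto\bar s$ and $Z\mapsto f_Z(\bar s)$ for each ∃-variable $Z$. Add the result to $J$ if its terms have depth at most $h$.
>
> **Step 4:** Repeat Steps 2 and 3, with all possible choices, until nothing new is added.
>
> **Step 5:** Accept if $\mathcal Q$ has a proper match into $J$.

For $\mathcal P_0$, the term $f_Z(\star)$ stands for one fixed element of the path whose predecessor has been forgotten. It can be used in a join, whereas $\star$ cannot.

**Theorem 1.** *LAQA always terminates, and it accepts only if $(\Sigma,D)\models\mathcal Q$. If $\Sigma$ is LA, it accepts whenever $(\Sigma,D)\models\mathcal Q$.* ■

The bound $h$ arises as follows. Along a chain of remembered ancestors, every null that does not reach the query contributes an edge of the link graph. At most $m$ nulls reach the query, and they cut the chain into pieces of at most $k$ nulls.

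**Corollary 1.** *QA for LA is in PTIME in data complexity and is 2EXPTIME-complete in combined complexity. Under a QS rule set, every BCQ is first-order rewritable, so its data complexity is in AC⁰.* ■

## 6 Lower Bounds and the Trichotomy

We now start from an arbitrary cycle in the link graph. The difficulty is that a lift has very few operations. It may have just one kind of join, and dropping a value may require that value to be present at several other positions too. We overcome this by keeping each value at *all* positions of its course simultaneously.

Fix $\Sigma$. A *type* is a vanishing set $W$ that contains a join variable. A *$W$-block* is a finite multiset over $\mathit{pos}(W)$. It is *full* if every position of $\mathit{pos}(W)$ occurs in it. There are two *moves* on a block $b$:

- *duplicating* a position $\pi$ of $b$, which gives $b+\pi$;
- *firing* a variable $X\in W$ with $B(X)\le b$ as multisets, which gives $b-B(X)+H(X)$.

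**Lemma 1.** *Let $W$ be a type. Every $W$-block, including the empty one, can be reached from every full $W$-block. If $W$ is a course of $Z$, then a full block can be reached from $H(Z)$.* ■

A *typed set over $\Sigma$* is a constant-free rule set $\Gamma$ with a type attached to each position, subject to two conditions.

1. All positions of a variable have the same type.
2. Every rule with an ∃-variable has the form $n(X)\to\exists V\,s(X,V)$. For some edge $Z\to Z'$ in the link graph of $\Sigma$, the type of $X$ witnesses that edge and the type of $V$ is a course of $Z'$.

Joins and projections in $\Gamma$ are otherwise unrestricted. For a database $D$ over its schema, let $[D]$ be obtained by writing each argument of type $W$ exactly $|\mathit{pos}(W)|$ times.

**Lemma 2.** *For every typed set $\Gamma$ over $\Sigma$ with a nullary predicate $\mathit{goal}$, there is a lift $\Sigma'$ of $\Sigma$ such that, for all $D$,*
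$$(\Gamma,D)\models\mathit{goal}\iff(\Sigma',[D])\models\mathit{goal}.\qquad\blacksquare$$

One type therefore suffices to simulate Datalog. A cycle in the link graph also supplies an infinite successor relation, over which the standard encoding of counter machines applies.

**Theorem 2.** *Let $\Sigma$ be a finite set of single-head rules.*

1. *If $\Sigma$ is not QS, it has a lift $\Sigma'$ for which deciding $(\Sigma',D)\models\mathit{goal}$, given $D$, is PTIME-hard.*
2. *If $\Sigma$ is not LA, it has a lift for which this problem is r.e.-complete.* ■

The theorem concerns lifts of $\Sigma$. QA for $\Sigma$ itself may be decidable, as it is in Example 2.

**Theorem 3.** *For a lift-closed class $\mathcal K$ of finite sets of single-head rules, exactly one of the following holds.*

1. *$\mathcal K\subseteq QS$, and every BCQ is first-order rewritable under every member of $\mathcal K$.*
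2. *$\mathcal K\subseteq LA$ and $\mathcal K\not\subseteq QS$. QA is in PTIME in data for every member and query, and is PTIME-hard for some member and query.*
3. *$\mathcal K\not\subseteq LA$, and QA is r.e.-complete for some fixed member and fixed propositional query.*

*In particular, LA is the largest lift-closed class with decidable QA.* ■

For lift-closed classes, decidability alone thus forces polynomial data complexity.

## 7 Conclusion and Future Research

Among lift-closed conditions, *JWS* can be extended exactly as far as link-acyclicity. The extension adds expressive power beyond all selection functions while keeping QA polynomial in data.

A decidability criterion that accepts any further rule set must use information that lifts destroy, such as guards or the absence of recursion between predicates. For example, the linear set $\{r(X,Y)\to\exists Z\,r(Y,Z),\ \ r(X,X)\to\mathit{goal}\}$ is not *LA*. We leave open whether a similar classification exists when lifts must preserve guards, or when idle variables are forbidden.

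## A Proofs

**Proof of Proposition 1:** Let $\Sigma'$ be a lift of $\Sigma$. Its join variables, its variables with no head occurrence, and all variables in its rules with ∃-variables are copies.

*Marking.* By induction on the marking of $\Sigma'$, every marked copy has a marked original, and every body position of a marked variable is labelled by a body position of a marked variable. For a copy, the same marking step applies to its original. For an idle variable, the body and head labels coincide. Hence a marked join variable of $\Sigma'$ copies a marked join variable of $\Sigma$.

*Rank.* The map $\lambda$ sends special edges to special edges. It sends an ordinary edge either to an ordinary edge or to a single position. So $\pi'$ has finite rank whenever $\lambda(\pi')$ does.

*Targets.* If $Z'$ copies $Z$, induction gives $\lambda T(Z')\subseteq T(Z)$. Thus EDG edges map to EDG edges, and cycles map to closed walks. So $\pi'$ is finite-existential whenever $\lambda(\pi')$ is, under either reading.

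These facts give closure of the sticky, *WA* and *JA* classes. For *WS* and *JWS*, note also that a copy of $X$ has a body position labelled $\pi$ for every $\pi\in B(X)$. ■

**Proof of Proposition 2:** *Closure.* Let $W'$ be a set of ∀-variables in a lift, and let $W$ consist of the originals of its copies. Induction gives $\lambda E_{W'}\subseteq E_W$, since idle variables preserve labels. Likewise $\lambda T_{W'}(Z')\subseteq T_W(Z)$ when $Z'$ copies $Z$. If $W'$ is vanishing, then
$$\mathit{pos}(W)\subseteq\lambda\,\mathit{pos}(W')=\lambda E_{W'}\subseteq E_W\subseteq\mathit{pos}(W).$$
So $W$ is vanishing, and $\mathit{pos}(W)=\lambda\,\mathit{pos}(W')$. This proves closure of *QS*.

If $W'$ is a course of $Z'$, we also get $H(Z)\subseteq\mathit{pos}(W)\subseteq T_W(Z)$, so $W$ is a course of $Z$. In a sequence $X'_0,\dots,X'_\ell$ as in Definition 2, the first and last variables are copies. Deleting the idle variables and passing to originals gives such a sequence in $W$. Hence link edges map to link edges, and *LA* is lift-closed.

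*Recognition.* Start with all ∀-variables as $W$. Repeatedly delete any variable with a position outside $E_W\cap T_W(Z)$. Both closures are monotone in $W$, so no member of a course of $Z$ is ever deleted. If $Z$ has a course, the final $W$ satisfies $H(Z)\subseteq\mathit{pos}(W)$ and is its greatest course. The edges leaving $Z$ are then found by graph reachability. Using only $E_W$ in the deletion test gives the greatest vanishing set, which decides *QS*.

*Inclusions.* By induction on $E_W$, every $X\in W$ with $H(X)\subseteq E_W$ is marked. All members of a vanishing set are therefore marked, so sticky sets are *QS*. A *QS* set has no link edges, so it is *LA*.

Now suppose $Z_0,\dots,Z_{c-1}$ is a cycle in the link graph, with indices modulo $c$. The rule of $Z_{i+1}$ has a frontier variable whose body positions lie in $T(Z_i)$. So this is also a cycle in the EDG. Moreover, every position of $T(Z_{i+1})$ can be reached from a position of $T(Z_i)$ by a walk with a special edge. Iterating backwards shows that all these positions have infinite rank. A course witnessing the edge from $Z_0$ contains a marked join variable with all body positions in $T(Z_0)$. Hence the rule set is neither *JWS* nor *WS*. ■

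**Proof of Proposition 3:** Let $\mathit{cell}_{ij}(V)$ be the conjunctive query saying that $c(X,Y,V)$ holds for some $X$ and $Y$ reached from $a$ by $s$-paths of lengths $i$ and $j$. In the chase of $\mathcal P_0$ it has exactly one answer. These answers are distinct for distinct pairs $(i,j)$, and two of them are related by $\mathit{row}$ exactly when they have the same $i$.

Suppose that $\mathcal P\in GSCh$ entails the same BCQs, and let $I$ be its chase. Let $F$ be the finite set consisting of the constants of $\mathcal P$ and the values at its finite positions. For a null $u$, let $\beta(u)$ be the atom produced when $u$ was invented. Let $F^+$ be $F$ together with all terms of $\beta(u)$ for nulls $u\in F$. This set is also finite.

For all $i$ and $N$, the instance $I$ contains answers to $\mathit{cell}_{i1},\dots,\mathit{cell}_{iN}$ that are pairwise related by $\mathit{row}$. They are distinct, since $\exists V(\mathit{cell}_{ij}(V)\wedge\mathit{cell}_{ij'}(V))$ is not entailed for $j\ne j'$. Arities are bounded, so only $O(N)$ pairs of them have one member occurring in $\beta$ of the other. For large $N$ we can thus choose two of them, $u_i$ and $u'_i$, outside $F^+$, with neither occurring in $\beta$ of the other.

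By the pigeonhole principle, there are $i\ne i'$ such that $\beta(u'_i)$ and $\beta(u'_{i'})$ have the same predicate, have the same elements of $F$ at the same places, and have $u'_i$ and $u'_{i'}$ at the same places. Write $u=u_i$, $u'=u'_i$ and $v=u'_{i'}$.

Consider the derivation of $\mathit{row}(u,u')$ that uses the first step producing each atom. We claim that every atom $A$ in it has a *counterpart* in $I$. This is an atom with the same predicate that has $v$ wherever $A$ has $u'$, and agrees with $A$ wherever $A$ has a value in $F\cup\{u\}$. We use induction along the derivation.

- If $u'$ does not occur in $A$, take $A$ itself.
- If $A=\beta(u')$, take $\beta(v)$.
- Otherwise, consider the step producing $A$. By the *GSCh* property, its join variables have values in $F\cup\{u,u'\}$. The counterparts of its premises therefore match the rule body. The step does not invent $u'$. It invents no element of $F\cup\{u\}$ either, because the atoms inventing those do not contain $u'$. So any head atom that $I$ provides for the new match is a counterpart of $A$.

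Thus $\mathit{row}(u,v)\in I$. For some $j$ and $j'$, the program $\mathcal P$ then entails
$$\exists V,V'\,(\mathit{cell}_{ij}(V)\wedge\mathit{cell}_{i'j'}(V')\wedge\mathit{row}(V,V')),$$
which $\mathcal P_0$ does not. ■

**Proof of Theorem 1:** There are finitely many abstract atoms with terms of depth at most $h$, so the algorithm terminates.

*Soundness.* Let $I$ be a model of $(\Sigma,D)$. As new atoms enter $J$, we build a map $\gamma$ from their arguments other than $\star$ to $I$, fixing the constants. We maintain that every atom of $J$ has a *witness* in $I$: an atom with the same predicate that agrees with $\gamma$ at all arguments other than $\star$. This is immediate for Steps 1 and 2.

Suppose that Step 3 adds a new atom using a rule $\sigma$ and a match $\eta$. If $\eta(X)\ne\star$, put $\theta(X)=\gamma(\eta(X))$. Otherwise $X$ occurs only once in the body, and we read $\theta(X)$ from the witness of the premise containing it. Then $\theta$ maps the body into $I$, so it extends to a match of the head.

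A term $f_Z(\bar s)$ can first become an argument only through Step 3 with this rule and this $\bar s$. These two determine the atom added. Since the present atom is new, its terms $f_Z(\bar s)$ have not been arguments before. We may therefore set $\gamma(f_Z(\bar s))=\theta(Z)$, and the new atom has a witness.

The same construction of $\theta$ turns a proper match of $\mathcal Q$ into a match into $I$.

*Completeness.* Suppose $(\Sigma,D)\models\mathcal Q$. From the chase, extract a finite list of distinct atoms. It begins with facts of $D$. Each later atom is the conclusion of one step $(\sigma,\theta)$ whose premises occur earlier. A final *query step* $\theta_{\mathcal Q}$ maps $\mathcal Q$ into the list. Delete unused atoms until every atom is a premise of some step, possibly the query step.

Call a term of the list *hidden* if it is neither a constant of $\Sigma$ or $\mathcal Q$ nor a value of $\theta_{\mathcal Q}$. Let $W_t$ be the set of ∀-variables of $\Sigma$ that take the value $t$ in some step.

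**Claim.** *If $t$ is hidden, then $W_t$ is vanishing. If $t$ is also a null invented for $Z$, then $W_t$ is a course of $Z$.*

Every occurrence of a hidden $t$ is matched to a variable of $W_t$ by a later rule step. So $\mathit{pos}(W_t)$ is exactly the set of positions at which $t$ occurs. Suppose an occurrence is matched to $X$. Then $t$ occurs at every position of $H(X)$ in a later atom. Backward induction along the list therefore puts every position of $t$ in $E_{W_t}$. If $t$ was invented for $Z$, forward induction puts every position of $t$ in $T_{W_t}(Z)$. Since $H(Z)\subseteq\mathit{pos}(W_t)$ in that case, the claim follows.

Working backwards along the list, call an argument occurrence *live* if some step matches it to one of the following:

- a constant of the rule or query;
- a repeated variable of the rule body or query;
- a variable that has a live occurrence in the conclusion of that step.

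Define $\alpha(t)=t$ for constants. For a null $v$ invented for $Z$ by a step $(\sigma,\theta)$, put $\alpha(v)=f_Z(\bar s)$. The entry of $\bar s$ for a frontier variable $X$ is $\alpha(\theta(X))$ if $X$ has a live occurrence in the conclusion, and $\star$ otherwise.

We show that $\alpha(v)$ has depth at most $h$. If its depth is $d$, there are distinct nulls $v_1,\dots,v_d=v$ such that $v_j$ has a live occurrence, as the value of a frontier variable, in the atom inventing $v_{j+1}$. Let $v_j$ be invented for $Z_j$.

Suppose that $j<d$ and $v_j$ is hidden. Let $X_0$ be that frontier variable, and unfold the definition of liveness. This gives variables $X_1,\dots,X_\ell\in W_{v_j}$, with $\ell\ge1$, where each $H(X_{i-1})$ meets $B(X_i)$. Since $v_j$ is hidden, the sequence ends at a join variable of $\Sigma$. By the claim, $Z_j\to Z_{j+1}$ is a link edge.

At most $m$ of the nulls $v_j$ are not hidden. Cutting after them splits $Z_1,\dots,Z_d$ into at most $m+1$ walks in an acyclic graph with $k$ nodes. Hence $d\le(m+1)k=h$.

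For an atom $A$ of the list, let $\hat A$ have $\alpha(t)$ at each live occurrence of a term $t$, and $\star$ elsewhere. We show by induction that $\hat A\in J$. For facts of $D$, use Step 2.

For a step $(\sigma,\theta)$ with conclusion $A$, put $\eta(X)=\alpha(\theta(X))$ if $X$ is a join variable or has a live occurrence in $A$. Otherwise put $\eta(X)=\star$. For each body atom $C$, the atom $\eta(C)$ arises from $\widehat{\theta(C)}$ by applications of Step 2. So $\eta$ is a proper match into $J$. Apply Step 3, keeping exactly the frontier variables with a live occurrence in $A$. The depth bound is met, and the result agrees with $\hat A$ at every live occurrence. Step 2 then gives $\hat A$.

The same definition of $\eta$ for the query step gives a proper match of $\mathcal Q$. ■

**Proof of Corollary 1:** Discard facts whose predicates occur in neither $\Sigma$ nor $\mathcal Q$. Let $n$ count the constants together with $\star$, and let $w\ge1$ bound the arities. The number $N_j$ of abstract terms of depth at most $j$ satisfies $N_0=n$ and $N_{j+1}\le n+kN_j^w$. Hence
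$$N_h\le((k+1)n)^{(w+1)^h}.$$
LAQA runs in time $(N_h+1)^{O(\|\Sigma\|+\|\mathcal Q\|)}$, where $\|\cdot\|$ denotes size. This is polynomial in data and doubly exponential overall. BCQ answering under *WA* sets is 2EXPTIME-hard in combined complexity [5], and $WA\subseteq WS\subseteq LA$.

Now let $\Sigma$ be *QS*, and consider the completeness proof above. A hidden term has no live occurrence, since otherwise the vanishing set $W_t$ would contain a join variable. So the atoms $\hat A$ with $A\in D$ use only $\star$, the constants of $\Sigma$ and $\mathcal Q$, and at most $m$ further constants. Their number is bounded by some $b$ that depends only on $\Sigma$ and $\mathcal Q$.

Choose one fact for each such abstract atom, obtaining $D_0\subseteq D$. The final induction of the completeness proof also works when LAQA starts from $D_0$. By soundness, $(\Sigma,D_0)\models\mathcal Q$.

Thus $\mathcal Q$ is entailed exactly when it is entailed from some subset of at most $b$ facts. There are finitely many such sets up to renaming the constants outside $\Sigma$ and $\mathcal Q$, and LAQA decides which of them entail $\mathcal Q$. Containing a copy of one of these is a first-order property of $D$. ■

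**Proof of Lemma 1:** List $\mathit{pos}(W)$ as $\pi_1,\dots,\pi_e$ in order of entry into $E_W$. For each $j$ there is then an $X_j\in W$ with $\pi_j\in B(X_j)$ and $H(X_j)\subseteq\{\pi_1,\dots,\pi_{j-1}\}$. Note that a sequence of moves remains possible if further positions are added to the starting block.

We first show that every block $b$ has a *supplement* $b^+$ such that $b+b^+$ can be emptied. We use induction on the largest $j$ for which $\pi_j$ occurs in $b$. The empty block needs no supplement. Otherwise, let $\pi_j$ occur $q$ times. Add $q\,(B(X_j)-\pi_j)$ and fire $X_j$ exactly $q$ times. The result is
$$b_1=b-q\,\pi_j+q\,H(X_j),$$
which uses only earlier positions. So $b^+=q\,(B(X_j)-\pi_j)+b_1^+$ is a supplement of $b$.

If $b$ is full and $b'$ is any block, duplication leads from $b$ to $b+b^+ +b'$. Emptying $b+b^+$ leaves $b'$.

For the second statement, suppose that the current block contains every position of $B(X)$, where $X\in W$. We can add $B(X)$ by duplication and then fire $X$. This adds $H(X)$ and removes nothing. Starting from $H(Z)$, we thus obtain all of $T_W(Z)=\mathit{pos}(W)$. ■

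**Proof of Lemma 2:** A predicate has *shape* $(b_1,\dots,b_r)$ if its positions are divided into groups whose labels form the nonempty blocks $b_1,\dots,b_r$. Write $p[t_1,\dots,t_r]$ for the atom that has $t_j$ throughout group $j$. We say that this atom *stores* the tuple $(t_1,\dots,t_r)$. A predicate of $\Gamma$ with types $W_1,\dots,W_r$ receives the shape $(\mathit{pos}(W_1),\dots,\mathit{pos}(W_r))$.

We use three kinds of ∃-free rules. In each, the body positions not mentioned explicitly carry distinct idle variables.

*Rearrangement.* Rules with only idle variables can form Cartesian products, permute groups, repeat a group, and copy a relation into another predicate of the same shape.

*Move.* A rule with one body atom performs a move on one group. For a duplication, it writes one idle variable twice in the head. For a firing of $X$, it places a copy of $X$ at positions of that group labelled $B(X)$ in the body and $H(X)$ in the head. The stored tuples are unchanged, unless the group becomes empty. In that case its column is projected out.

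*Merge.* Let $b$ and $b'$ be the $W$-blocks of two groups, with $b'$ full. Let $X\in W$ be a join variable such that $b$ contains some $\pi\in B(X)$. By duplication moves, first make $b'\ge\mathit{pos}(W)+B(X)-\pi$. Then place a copy of $X$ at one position labelled $\pi$ in the first group, and at positions labelled $B(X)-\pi$ in the second. The head combines the two groups into one full group $b+b'-B(X)+H(X)$. Since $B(X)-\pi$ is nonempty, this rule selects exactly the tuples on which the two columns agree, and identifies those columns. In particular, any two full groups of the same type can be merged.

Each of these rules has at most one copy and otherwise only idle variables, so it satisfies Definition 1. We replace each rule of $\Gamma$ by a sequence of rules with fresh intermediate predicates.

For an ∃-free rule, form the product of its body atoms and merge the groups that belong to the same variable. By Lemma 1, turn each resulting group of type $W$ into $\mathit{pos}(W)$ if its variable occurs in the head, and into the empty block otherwise. Finally, rearrange the groups into the head predicate. On stored tuples, this sequence computes exactly the given rule.

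Now consider $n(X)\to\exists V\,s(X,V)$, with types $W$ and $W'$. Let $X_0,\dots,X_\ell\in W$ be as in Definition 2 for the corresponding edge $Z\to Z'$. By shortening the sequence, we may assume that none of $X_1,\dots,X_{\ell-1}$ is a join variable. Proceed as follows.

1. By Lemma 1, turn the group of $n$ into $B(X_0)$.
2. Apply a rule from shape $(B(X_0))$ to shape $(H(X_0),H(Z'))$ whose only variables are a copy of $X_0$ and a copy of $Z'$. This satisfies Definition 1, since the two originals belong to the same rule. It invents one null for each value stored in $n$.
3. By Lemma 1, turn the second group into $\mathit{pos}(W')$.
4. In the first group, fire $X_1,\dots,X_{\ell-1}$. This is possible because the single body position of each $X_j$ lies in $H(X_{j-1})$. The group now contains a position of $B(X_\ell)$.
5. Form the product with $n$, and use $X_\ell$ to merge the first group with the full group of $n$. No tuple is lost, since the first component came from $n$.
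6. Turn the merged group into $\mathit{pos}(W)$, and rearrange into $s$.

For each value $t$ stored in $n$, this sequence stores exactly one pair $(t,v)$ in $s$, with $v$ a fresh null.

Let $\Sigma'$ consist of all these rules. It is a lift of $\Sigma$. By induction, every atom in the chase of $(\Sigma',[D])$ has the form $p[\bar t]$. Each sequence acts on stored tuples exactly as the rule it replaces, and no other rule writes to its intermediate predicates. Up to renaming nulls, the tuples stored in the predicates of $\Gamma$ are therefore those in the chase of $(\Gamma,D)$. ■

**Proof of Theorem 2:** (1) Since $\Sigma$ is not *QS*, it has a type $W$. Give this type to every position of
$$g(X,Y,U),\ t(X),\ t(Y)\to t(U),\qquad t(X),\ \mathit{out}(X)\to\mathit{goal}.$$
Deciding $\mathit{goal}$ for these rules is the path system problem, which is PTIME-complete under logarithmic-space reductions [6]. Apply Lemma 2, noting that $[D]$ is computable in logarithmic space.

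(2) Let $Z_0,\dots,Z_{c-1}$ be a cycle in the link graph, with indices modulo $c$. Let $W_i$ witness the edge $Z_i\to Z_{i+1}$. Then $W_i$ is both a type and a course of $Z_i$. Let $\Gamma$ contain
$$n_i(X)\to\exists V\,s_i(X,V),\qquad s_i(X,Y)\to n_{i+1}(Y)\qquad(0\le i<c),$$
$$s_0(Y_0,Y_1),\dots,s_{c-1}(Y_{c-1},Y_c)\to\mathit{succ}(Y_0,Y_c).$$
Add the following rules, together with the three analogous rules that operate on $Y$ using $\mathit{inc}_2,\mathit{dec}_2,\mathit{test}_2$:
$$\begin{aligned}
\mathit{cf}(S,X,Y),\ \mathit{inc}_1(S,S'),\ \mathit{succ}(X,X')&\to\mathit{cf}(S',X',Y),\\
\mathit{cf}(S,X,Y),\ \mathit{dec}_1(S,S'),\ \mathit{succ}(X',X)&\to\mathit{cf}(S',X',Y),\\
\mathit{cf}(S,X,Y),\ \mathit{test}_1(S,S'),\ \mathit{zero}(X)&\to\mathit{cf}(S',X,Y),\\
\mathit{cf}(S,X,Y),\ \mathit{halt}(S)&\to\mathit{goal}.
\end{aligned}$$
Give $n_i$ the type $W_i$, give $s_i$ the types $(W_i,W_{i+1})$, and give every other position the type $W_0$. Then $\Gamma$ is a typed set over $\Sigma$.

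Let $M$ be a two-counter machine with initial state $q_0$ and halting state $q_h$. Let $D_M$ contain $n_0(o)$, $\mathit{zero}(o)$, $\mathit{cf}(q_0,o,o)$ and $\mathit{halt}(q_h)$, together with one fact for each increment, decrement or zero-test transition of $M$.

In the chase of $(\Gamma,D_M)$, the relation $\mathit{succ}$ is an infinite simple path starting at $o$. Identify its elements with the natural numbers. By induction, the $\mathit{cf}$-atoms are exactly the configurations reachable from $(q_0,0,0)$. So $\mathit{goal}$ is entailed exactly when $M$ halts from zero counters, which is an r.e.-complete problem [12].

Lemma 2 transfers this to one lift of $\Sigma$, independent of $M$. Entailment is recursively enumerable by running the chase. ■

**Proof of Theorem 3:** Since $QS\subseteq LA$, the three conditions on $\mathcal K$ are exclusive and exhaustive. The upper bounds in cases 1 and 2 are given by Corollary 1. The remaining statements in cases 2 and 3 follow from Theorem 2, because $\mathcal K$ contains the lifts of its members. Finally, *LA* is itself lift-closed by Proposition 2, and has decidable QA by Theorem 1. ■
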